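# Dual Attainment in Completely Positive Reformulations of Polynomial Optimization Problems over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial optimization problem with linear inequality constraints can be rewritten as a conic program over completely positive tensors, in which the constraint matrix acts on every mode of the tensor variable. Over a polytope, the copositive dual of this program has no gap, but it need not have an optimal solution. We determine the polytopes for which it always has one. When the order of the tensors equals the degree of the objective, these are exactly the simplices and the quadrilaterals. When the order may be raised, they are exactly the polytopes whose facet hyperplanes meet transversally everywhere, including at infeasible points. In that case an increase of $m-n-1$ suffices for $m$ facets in dimension $n$. For polygons with $m\ge5$ edges, the sharp increase is $\lfloor m/2\rfloor-1$.

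## 1 Introduction

A polynomial optimization problem (POP) asks for the minimum of a polynomial under polynomial constraints. Many such problems have exact convex reformulations over completely positive cones. Burer [3] proved this for mixed-binary quadratic programs, and Peña *et al.* [14] treated higher degrees with tensors. A feasible point of the dual copositive program proves a lower bound for the POP, and an optimal point proves the exact one.

Recently, Chen *et al.* [4] gave a reformulation for linear inequality constraints, which requires the product of the tensor variable with the constraint matrix in all modes to be completely positive. They also studied strict feasibility of the dual. Strict feasibility of the dual excludes a duality gap, but it does not produce a dual optimal solution. Known results on that question concern order two. Martin *et al.* [12] studied the corresponding matrix decomposition, and Cifuentes *et al.* [6] showed that the dual of Burer's program can be unattained on a bounded feasible set.

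In this paper, we ask on which polytopes the dual in [4] is attained for every polynomial objective, and whether tensors of higher order can restore attainment. We answer both questions.

- At the order given by the degree, attainment always holds on simplices and quadrilaterals, and on no other polytope (Theorem 4). For quadrilaterals, the only obstruction is a sum of residues on the curve $f=0$. Nonnegativity of $f$ makes this sum imaginary, while the residue theorem makes it an integer.
- Raising the order works for every objective if and only if the facet hyperplanes through any point of $\mathbb R^n$ have independent normals (Theorem 2). Thus it works on a cube, but not on a frustum of a square pyramid or on a regular dodecahedron.
- For $m$-gons we find the exact worst-case increase of the order (Theorem 3).

No assumption is made on the minimizers.

Section 2 fixes notation and recalls earlier results. Section 3 treats tensors of higher order, Section 4 treats the order given by the degree, and Section 5 concludes.

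## 2 Preliminaries

### 2.1 Basic notation

Let $[m]=\{1,\dots,m\}$, and let $\mathbb R_d[x]$ be the space of polynomials of degree at most $d$. Write $M_r(y)$ for the $r$-fold outer power of a vector $y$. The cones of copositive and completely positive tensors of order $r$ and dimension $m$ are $\mathcal C_{m,r}$ and $\mathcal C^*_{m,r}$. The letter $C$ denotes constants that may change from line to line.

Throughout,
$$F=\{x\in\mathbb R^n:\ell_i(x)\ge0,\ i\in[m]\}$$
is an $n$-dimensional polytope with $m$ facets $F_i=F\cap H_i$, where $H_i=\{\ell_i=0\}$. Positive scalings of the $\ell_i$ are immaterial, and by default we take $\sum_i\ell_i=1$. Define $A$ by $A(1,x)=\ell(x)=(\ell_1(x),\dots,\ell_m(x))$, and let $K=\{y:Ay\ge0\}$.

Let $f$ have degree $d\ge1$ and minimum $f^*$ on $F$. For $r\ge d$, write $f(x)=\langle\mathcal A_f,M_r(1,x)\rangle$ with $\mathcal A_f$ symmetric. The reformulation of order $r$ and its dual are
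$$\min\ \langle\mathcal A_f,\mathcal X\rangle\quad\text{s.t.}\quad\langle M_r(1,0),\mathcal X\rangle=1,\quad \mathcal X\times_1A\cdots\times_rA\in\mathcal C^*_{m,r},\tag{1}$$
$$\sup\ \lambda\quad\text{s.t.}\quad\mathcal A_f-\lambda M_r(1,0)=\mathcal U\times_1A^\top\cdots\times_rA^\top,\quad\mathcal U\in\mathcal C_{m,r}.\tag{2}$$

**Remark 1.** For homogeneous $f$ and $r=d$, this is the pair of [4, Sections 4.1 and 4.3] in different linear coordinates. Redundant rows of $A$ change nothing, since they are nonnegative combinations of facet rows. The matrix in [4] contains an identity block, so the additional copositive slack there can be absorbed into $\mathcal U$. We give $\mathcal U$ the sign required by weak duality, which is opposite to the one printed in [4].

**Definition 1.** A *certificate of order $r$* for $f$ is a form $U$ of degree $r$, nonnegative on $\mathbb R^m_+$, such that $f=U\circ\ell$.

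Thus $\lambda$ is feasible in (2) exactly when $f-\lambda$ has a certificate of order $r$. We use three elementary facts.

**(C1)** Certificates can be multiplied, and their orders add. Multiplication by $\sum_i s_i$ raises the order without changing $f$. A square $h^2$ has a certificate of order $2\deg h$. An affine function nonnegative on $F$ has one of order one, by Farkas' lemma.

**(C2)** Let $\Delta=\{s\ge0:\sum_i s_i=1\}$ and $k=m-n-1$. Choose affine coordinates $(x,t)\in\mathbb R^n\times\mathbb R^k$ on the affine hull of $\Delta$ in which $\ell(x)$ is $(x,0)$. Certificates of order $r$ correspond to polynomials $u(x,t)$ of degree at most $r$ with $u\ge0$ on $\Delta$ and $u(x,0)=f(x)$. If $u\ge-C|t|^2$ at all points of $\Delta$ with small $|t|$, then $u+N|t|^2\ge0$ on $\Delta$ for large $N$, by compactness.

**(C3)** Say that $F$ has *property $E_d$* if every $f\in\mathbb R_d[x]$ that is nonnegative on $F$ has a certificate of order $d$. After homogenization, this depends only on $K$. It is therefore shared by all *charts* $K\cap\{z=1\}$, where $z$ is a linear form positive on $K\setminus\{0\}$.

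All our obstructions come from the next observation.

**Lemma 1.** *Let $U$ be a certificate of order $r$ for $f$, and put $\mu_i=(\partial U/\partial s_i)\circ\ell\in\mathbb R_{r-1}[x]$. Then $\nabla f=\sum_i\mu_i\nabla\ell_i$, and $\mu_i$ vanishes at every zero of $f$ in $F\setminus F_i$.*

**Proof.** The identity is the chain rule. At such a zero $p$, the point $\ell(p)$ minimizes $U$ on $\mathbb R^m_+$ and has positive $i$th coordinate. ∎

### 2.2 Copositive certificates for POPs

Certificates for strictly positive polynomials are well understood. The quadratic case is due to Martin and Jacobson [11], and Kuryatnikova *et al.* [10] treat general semialgebraic sets. In our setting the statement is as follows.

**Theorem 1** (cf. [10, 11]). *A polynomial of degree $d\ge1$ that is positive on $F$ has a certificate of order $d$.*

For $d\geq 2$, one takes $u=f(x)$ in (C2). Hence (1) and (2) both have value $f^*$, and *(2) is attained if and only if $f-f^*$ has a certificate of order $r$*.

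Martin, Powell and Jacobson [12] showed that a quadratic form nonnegative on a polyhedral cone need not have a certificate of order two. They also characterized the matrices $A$ for which it always does. We claim no novelty for statements that concern only order two. In particular, the necessity part of Theorem 4 overlaps with [12] for polytopes that admit a quadratic counterexample. Our proofs do not use [12].

Following Nie [13], we call $F$ *nonsingular* if, for every $x\in\mathbb R^n$, the gradients of the $\ell_i$ vanishing at $x$ are linearly independent. Nonsingular polytopes are simple, and all polygons are nonsingular. Nie used this condition to express Lagrange multipliers as polynomials and to obtain tight semidefinite relaxations with added optimality constraints. We show that it is necessary and sufficient for attainment in (2) at some order.

By (C2), we are extending a nonnegative polynomial from a slice of a simplex to the whole simplex. Related extension problems for analytic sets and for curves appear in [1, 7]. The use of Cayley–Bacharach relations to construct nonnegative polynomials without certificates goes back to Hilbert; see [2].

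### 2.3 Plane curves

Section 4 uses three classical results [8, 9]. Let $f\in\mathbb C[x,y]$ be squarefree of degree $d$. Let $X$ be the normalization of the projective curve $f=0$, possibly disconnected, and let $L$ be the divisor cut on $X$ by the line at infinity. Put
$$\eta(h)=h\,dx/f_y=-h\,dy/f_x,$$
using on each component an expression that is defined.

**(A) Adjunction.** Every meromorphic differential on $X$ with poles bounded by $jL$ equals $\eta(g)$ for a polynomial $g$ of degree at most $d-3+j$. Indeed, it is a section of the twisted dualizing sheaf $\mathcal O(d-3+j)$ of the plane curve, and such sections lift to $\mathbb P^2$.

**(S) Serre duality.** Let $E,T$ be effective divisors with disjoint supports on a compact connected Riemann surface, and let $\eta_0$ be a differential holomorphic near $T$. Suppose that $\sum_{\xi\in\operatorname{supp}T}\operatorname{Res}_\xi(\sigma\eta_0)=0$ for every meromorphic function $\sigma$ with $\operatorname{div}\sigma\ge E-T$. Then some differential $\eta_1$ with poles bounded by $E$ satisfies $\operatorname{ord}_\xi(\eta_1-\eta_0)\ge T_\xi$ on $\operatorname{supp}T$.

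**(J) Euler–Jacobi formula.** Write $\{u,v\}=u_xv_y-u_yv_x$. Let $u,v$ be coprime ternary forms, and let $\psi$ be a form of degree $\deg u+\deg v-3$. Let $Z$ be a set of transversal common zeros of $u,v$ in the affine plane. If $\psi$ lies in the local ideal $(u,v)$ at every other common zero in $\mathbb P^2(\mathbb C)$, then $\sum_{p\in Z}\psi(p)/\{u,v\}(p)=0$.

## 3 Dual attainment with tensors of higher order

### 3.1 Nonsingular polytopes

We construct certificates by averaging local extensions. The weights are of the kind used by Chung and Yao [5] for interpolation and by Warren [15] for barycentric coordinates.

**Lemma 2.** *Let $F$ be nonsingular and $k=m-n-1$.*

*(i) There is a rational map $\rho$ that sends all points of $\Delta$ with small $|t|$ into $F$ and satisfies*
$$\rho(x,t)=x+\sum_{j=1}^kt_jV_j(x)+O(|t|^2),\tag{3}$$
*where the $V_j$ are polynomial vector fields.*

*(ii) Every polynomial $f$ of degree $d\ge1$ that is nonnegative on $F$ has a certificate of order $d+k$.*

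**Proof.** The case $k=0$ is trivial, so let $k\ge1$. Suppose that $(\ell_j)_{j\in S}$ spans $\mathbb R_1[x]$ and $|S|>n+1$. Choose a minimal linearly dependent subfamily $I\subseteq S$. By nonsingularity it has no common zero, so $1=\sum_{j\in I}\gamma_j\ell_j$. Hence $1/\prod_{i\in S}\ell_i$ is a linear combination of the fractions $1/\prod_{i\in S\setminus j}\ell_i$ with $j\in I$, and each $S\setminus j$ still spans. Starting from $[m]$ and iterating, we obtain
$$1=\sum_Sc_S\prod_{j\notin S}\ell_j,$$
where $S$ runs over the index sets of bases of $\mathbb R_1[x]$.

For such $S$, let $y_S(s)\in\mathbb R^{n+1}$ solve $(Ay)_j=s_j$ for $j\in S$. Put
$$w_S=c_S\prod_{j\notin S}s_j,\qquad w=\sum_Sw_S,\qquad y=\frac1w\sum_Sw_Sy_S.$$
At $t=0$ we have $w=1$ and $y_S=(1,x)$. Since $s_i$ divides $w_S$ when $i\notin S$,
$$(Ay)_i-s_i=\frac1w\sum_{S\not\ni i}w_S\big((Ay_S)_i-s_i\big)=s_i\,O(|t|).$$
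Thus $y(s)\in K$ for $s\in\Delta$ with small $|t|$. Define $\rho$ by $y=y_0\cdot(1,\rho)$. It is a quotient of polynomials whose denominator equals $1$ at $t=0$, which proves (i).

Let $\hat f$ be the homogenization of $f$, and put $u=\sum_Sw_S\hat f(y_S)$. This polynomial has degree at most $d+k$ and equals $f$ at $t=0$. In the Taylor expansions of $\hat f(y_S)$ about $y$, the linear terms cancel in the sum. So $u=w\hat f(y)+O(|t|^2)\ge-C|t|^2$, and (C2) gives (ii). ∎

### 3.2 Singular polytopes

An infeasible point can obstruct attainment, because curves of minimizers can be continued algebraically until they reach it.

**Lemma 3.** *If $F$ is singular, some $f\in\mathbb R_{2n}[x]$ with $f^*=0$ has no certificate of any order.*

**Proof.** Place the origin at a point where nonsingularity fails. Among the $\ell_i$ vanishing there, choose a minimal dependent family $I$, and put $\nu=|I|\le n+1$. Its unique relation has at least two positive and two negative coefficients, as one sees by evaluating it in the interior of $F$ and in the relative interiors of the facets. In particular, $\nu\ge4$.

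*Step 1: a quadratic form.* Put $\lambda_i=-\ell_i$ for one index of each sign, and $\lambda_i=\ell_i$ for the other $i\in I$. After positive rescaling, the relation says that the averages of the $\lambda_i$ over the two parts of a partition $I=I'\cup I''$ agree, where $|I'|,|I''|\ge2$.

Choose unit vectors $e_i\in\mathbb R^{n-1}$ such that those indexed by $I'$ and by $I''$ form two regular simplices, centered at the origin and lying in orthogonal subspaces. This is possible because $\nu-2\le n-1$. Write $x=(x',x_n)$. The forms $x_n-\langle e_i,x'\rangle$ satisfy the same relation as the $\lambda_i$, and no other. After a linear change of coordinates, we may therefore assume that
$$\lambda_i=x_n-\langle e_i,x'\rangle.$$

Let $q=|x'|^2-x_n^2$ and $u_i=(e_i,1)$. On $H_i$ we have $q=|x'-x_ne_i|^2$. Each $u_i$ is a linear combination of the others, and $u_i\in H_j$ only for $j=i$ among $j\in I$.

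If $x\ne0$ and $q(x)\le0$, then $x_n\lambda_i(x)>0$ for all but at most one $i\in I$. Two signs were reversed and at least two were kept, so some $\ell_i(x)$ with $i\in I$ is negative. By homogeneity, there is $c>0$ with
$$q(x)\ge c|x|^2\quad\text{on }F.\tag{4}$$

*Step 2: the objective.* For $i\in I$, choose $p_i$ in the relative interior of $F_i$. By (4), the vector $b_i=p_i'-p_{i,n}e_i$ is nonzero. Define
$$\pi_i=\prod_{j\in I\setminus i}\frac{\ell_j}{\ell_j(p_i)},\qquad g_i=x'-x_ne_i-\pi_ib_i,\qquad f_0=q+\sum_{i\in I}\big(|g_i|^2-|x'-x_ne_i|^2\big).$$
The $i$th summand is divisible by $\pi_i$. Hence $f_0=|g_i|^2$ on $H_i$, and $f_0=q$ on $H_i\cap H_j$ for distinct $i,j\in I$. Also $f_0=q+O(|x|^4)$ at the origin.

Put $\Pi_I=\prod_{i\in I}\ell_i$. We claim that $f_0\ge-C\Pi_I$ on $F$ near each $p\in F$. This is clear if $\Pi_I(p)>0$. If $p$ lies on exactly one $H_i$ with $i\in I$, then locally $f_0\ge-C\ell_i$, and $\Pi_I/\ell_i$ is bounded away from zero. If $p$ lies on at least two, then (4) gives $f_0\ge0$ locally, both for $p\neq0$ and for $p=0$. By compactness, $f=f_0+N\Pi_I$ is nonnegative on $F$ for large $N$. Its degree is at most $2\nu-2\le2n$.

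*Step 3: the obstruction.* In the plane $\{\alpha u_i+\beta p_i\}\subseteq H_i$, both $g_i$ and $f$ vanish on the curve
$$\Gamma_i:\quad\pi_i(\alpha u_i+\beta p_i)-\beta=0.$$
As a polynomial in $\alpha$, the left side has leading coefficient $\pi_i(u_i)\ne0$. Its other coefficients are divisible by $\beta$, and its constant term is $\beta^{\nu-1}-\beta$. So $\Gamma_i$ is irreducible by Eisenstein's criterion. It is smooth at the origin, with tangent $u_i$. It is also smooth at $p_i$, where the $\beta$-derivative is $\nu-2$. Thus it contains a real arc in the relative interior of $F_i$, and $f^*=0$.

Suppose that $f$ has a certificate. By Lemma 1, each $\mu_j$ with $j\in[m]\setminus\{i\}$ vanishes on this arc, and hence on $\Gamma_i$. Therefore $\partial_{u_i}\mu_j(0)=0$ whenever $i\in I$ and $j\ne i$. Since $u_i$ is a combination of the other $u_l$, also $\partial_{u_i}\mu_i(0)=0$. It follows that $\nabla^2f(0)u_i=0$. This is impossible, because $\nabla^2f(0)=\nabla^2q$ is invertible. ∎

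Lemmas 2 and 3 give the first classification.

**Theorem 2.** *For an $n$-dimensional polytope $F$ with $m$ facets, the following are equivalent.*

*(i) $F$ is nonsingular.*

*(ii) For every objective $f$, the dual (2) is attained at order $\deg f+m-n-1$.*

*(iii) For every objective of degree at most $2n$, the dual (2) is attained at some order.*

**Example 1.** The cube is nonsingular. A frustum of a square pyramid has the same face lattice, but four of its facet planes meet at the removed apex. For the regular dodecahedron, the planes of the five facets adjacent to a given facet meet in a point. On each of the last two polytopes, some objective of degree at most six has an unattained dual at every order.

## 4 Dual attainment at the degree of the objective

### 4.1 POPs over polygons

To lower the order, we replace the derivatives $V_jf=\langle V_j,\nabla f\rangle$ by polynomials of smaller degree.

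**Lemma 4.** *Let $\rho$ be any map as in Lemma 2(i), let $f\ge0$ on $F$, and let $r\ge\max\{\deg f,2\}$. If there are $g_j\in\mathbb R_{r-1}[x]$ with $(g_j-V_jf)^2\le Cf$ on $F$, then $f$ has a certificate of order $r$.*

**Proof.** Put $u=f(x)+\sum_jt_jg_j(x)$. By (3),
$$u=f(\rho)+\sum_jt_j(g_j-V_jf)(\rho)+O(|t|^2).$$
Since $\rho\in F$, the middle term is at least $-C|t|\sqrt{f(\rho)}$. Hence $u\ge-C|t|^2$, and (C2) applies. ∎

**Example 2.** For $F=[-1,1]^n$, the simplex $\Delta$ is given by $|x_j|\le1+t_j$ and $\sum_jt_j=0$. We may take $\rho_j=x_j/(1+t_j)$. The vector fields are then linear, so order $d+1$ always suffices on a box. For $n=2$ there is a single field, $V=y\partial_y-x\partial_x$.

The inequality in Lemma 4 can be deduced from information on the complex zero set.

**Lemma 5.** *Let $G\in\mathbb R[u,v]$ be squarefree and nonnegative near the origin, where it has a zero of multiplicity $e$. Let $h\in\mathbb C[u,v]$, and consider $\zeta=h\,du/G_v$ on the normalized branches of $G=0$ at the origin. Suppose that either $e=2$ and $\zeta$ is holomorphic, or $e\ge4$ and $\zeta$ has at most simple poles. Then $|h|^2\le CG$ near the origin of $\mathbb R^2$.*

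**Proof.** A real linear change of coordinates multiplies $\zeta$ by a constant, so assume that neither axis is tangent to $G=0$. By symmetry, it suffices to treat the sector $|v|\le|u|$.

By Weierstrass preparation, $G$ is a positive unit times $W=\prod_{j=1}^e(v-v_j(u))$, where $|v_j|\le C|u|$. For small real $u\ne0$ the roots are distinct. Since $W\ge0$, they form nonreal conjugate pairs. In the sector we thus have
$$W/|v-v_j|^2\le C|u|^{e-2}.$$
Weierstrass division and partial fractions give
$$\frac hW=O(1)+\sum_j\frac{c_j(u)}{v-v_j},\qquad c_j=\frac h{W_v}(u,v_j).$$
Consequently $|h|^2/W\le C+C|u|^{e-2}\max_j|c_j|^2$.

On each branch, $\zeta$ is a unit times $c_j\,du$. If it has at most a simple pole, then $|c_j|\le C/|u|$, which settles the case $e\ge4$. If $e=2$, then $W=(v-a(u))^2+u^{2l}b(u)$ with $b(0)>0$. So $u$ is a parameter on both branches, and the $c_j$ are bounded. ∎

**Lemma 6.** *Let $F$ be an $m$-gon and $\Pi=\prod_i\ell_i$. Let $f\ge0$ on $F$ be squarefree, coprime to $\Pi$, and of degree $d\ge2$. Let $V$ be a real polynomial vector field and $\kappa\ge0$ an integer. Assume one of the following:*

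*(a) $2\kappa>m-4$;*

*(b) $F=[-1,1]^2$, $V=y\partial_y-x\partial_x$ and $\kappa=0$.*

*Then $(g-Vf)^2\le Cf$ on $F$ for some real polynomial $g$ of degree at most $d+\kappa-1$.*

**Proof.** We use the notation of Section 2.3. For $V=V^1\partial_x+V^2\partial_y$, the differential $\eta_0=\eta(Vf)=V^2dx-V^1dy$ is holomorphic over the affine plane.

For $\xi\in X$ lying over the boundary of $F$, put $o_\xi=\operatorname{ord}_\xi\Pi\geq 1$. Call $\xi$ *outer* if $o_\xi$ is even and its branch has real points with $\Pi<0$ arbitrarily near its center. Define a divisor $T$, supported over the boundary of $F$, by
$$T_\xi=o_\xi/2\quad\text{if $\xi$ is outer},\qquad T_\xi=\lfloor(o_\xi-1)/2\rfloor\quad\text{otherwise}.$$
The homogenization of $\Pi$ cuts the effective divisor $\operatorname{div}\Pi+mL$, and
$$2T\le\operatorname{div}\Pi+mL.\tag{5}$$

*Step 1: interpolation.* We verify the hypothesis of (S), with $E=(\kappa+2)L$, on each component $Y$ of $X$. Restrict all divisors to $Y$, and let $\delta=\deg L$. Suppose that $\sigma\ne0$ satisfies $\operatorname{div}\sigma\ge E-T$. Then
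$$(\kappa+2)\delta\le\deg T\le m\delta/2,$$
which is impossible in case (a).

In case (b), take $\Pi=(1-x^2)(1-y^2)$, and note that $\eta_0=d(xy)$. The degree inequalities force $\operatorname{div}\sigma=2L-T$ and equality in (5). Hence $\sigma^2\Pi$ is constant, and we scale it to $1$. Moreover, every point of $\operatorname{supp}T$ is outer, and the homogenization of $\Pi$ does not vanish at any point of $Y$ at infinity.

An outer branch is invariant under conjugation. It therefore has a parameter in which $x$ and $y$ are real power series. In this parameter, $\Pi$ has even order and negative leading coefficient. So $\sigma$ is $\sqrt{-1}$ times a real Laurent series, and
$$\operatorname{Res}_\xi(\sigma\eta_0)\in\sqrt{-1}\,\mathbb R\qquad(\xi\in\operatorname{supp}T).$$

At a point of $Y$ at infinity, both $x$ and $y$ have poles, so $(\sigma xy)^2=x^2y^2/\Pi$ takes the value $1$. Therefore
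$$\sigma\eta_0=\sigma xy\cdot\frac{d(xy)}{xy}$$
has an integer residue there. There are no other poles. By the residue theorem, the sum of the residues over $\operatorname{supp}T$ is both imaginary and an integer, so it is zero.

In both cases, (S) and (A) now give $g\in\mathbb C[x,y]$ of degree at most $d+\kappa-1$ with the following property. For $h=g-Vf$, the differential $\eta(h)$ is holomorphic over the affine plane, and $\operatorname{ord}_\xi\eta(h)\ge T_\xi$.

*Step 2: the estimate.* Let $p\in F$ be a zero of $f$. Choose affine coordinates, again called $(x,y)$, centered at $p$, in which $F$ is locally $\mathbb R^2$, $\{x\ge0\}$ or $\{x,y\ge0\}$. Let $\Phi(u,v)$ be $(u,v)$, $(u^2,v)$ or $(u^2,v^2)$, respectively. Then $G=f\circ\Phi$ is nonnegative near the origin, so its multiplicity $e$ is even. It is squarefree, since $f$ is squarefree and coprime to $\Pi$.

We apply Lemma 5 to $G$ and $h\circ\Phi$. Up to a constant, $\zeta=\Phi^*\eta(h)/\det D\Phi$, and $(\det D\Phi)^2$ is a unit times $\Pi\circ\Phi$. If $p$ is interior, $\zeta$ is holomorphic. Otherwise, on a branch that covers $\xi$ with ramification index $\epsilon$,
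$$\operatorname{ord}\zeta+1=\epsilon\big(\operatorname{ord}_\xi\eta(h)+1-o_\xi/2\big)\ge\epsilon\big(T_\xi+1-o_\xi/2\big)\ge0.$$
So $\zeta$ has at most a simple pole, and it is holomorphic if $o_\xi$ is odd or $\xi$ is outer. We check that one of these alternatives holds when $e=2$. There are two cases.

- Suppose that $\nabla f(p)\ne0$, say $f_x(p)>0$. The only branch is a real graph $x=\varphi(y)$ with $\varphi\not\equiv0$. Since $f(0,y)\ge0$ for small $y>0$, we have $\varphi(y)<0$ and hence $\Pi<0$ on that part of the branch. Thus $\xi$ is outer if $o_\xi$ is even.
- Suppose that $\nabla f(p)=0$. Then $p$ lies inside an edge and $f_{yy}(p)>0$. So $f$ is a unit times $(y-a(x))^2+x^lb(x)$ with $b(0)>0$. For even $l$, there are two branches with $o_\xi=1$. For odd $l$, there is one branch. It has $o_\xi=2$ and real points with $x<0$, so it is outer.

Hence $|h|^2\le Cf$ on $F$ near every zero of $f$, and so on all of $F$ by compactness. Replacing $g$ by its real part completes the proof. ∎

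**Theorem 3.** *Put $\kappa_3=\kappa_4=0$, and $\kappa_m=\lfloor m/2\rfloor-1$ for $m\ge5$.*

*(i) For every $m$-gon and every objective $f$, the dual (2) is attained at order $\deg f+\kappa_m$.*

*(ii) No $m$-gon with $m\ge5$ has property $E_2$.*

*(iii) For each $m\ge5$, there are an $m$-gon and a quadratic objective for which (2) is not attained below order $2+\kappa_m$.*

**Proof.** (i) We may assume that $f^*=0$. By (C1), we can remove square factors and factors $\ell_i$, and assume that the remaining polynomial has degree at least two. It is still nonnegative on $F$, by continuity. For $m\ne4$, apply Lemmas 2(i), 6(a) and 4. For $m=4$, the edge functions can be scaled so that $\ell_1+\ell_3=\ell_2+\ell_4$, so one chart is a square. Apply (C3), Example 2, and Lemmas 6(b) and 4.

(ii) Let $\ell_1,\ell_2,\ell_3$ define three consecutive edges, and let $\chi$ define the chord that closes them to a quadrilateral. Scale so that $\ell_1+\ell_3=\ell_2+\chi$. In the chart $\ell_1+\ell_3=1$, with $x=\ell_1$ and $y=\ell_2$, four vertices form the unit square, and the others satisfy $0<x<1<y$. Take the largest $\lambda>0$ for which
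$$Q=x(1-x)+\lambda y(1-y)$$
is nonnegative at all vertices. Then $Q\ge0$ on $F$ by concavity, and $Q$ vanishes at five or more vertices. For a certificate of order two, each $\mu_i$ in Lemma 1 would be affine with three noncollinear zeros. This would give $\nabla Q=0$, which is false.

(iii) Take consecutive vertices $v_1,\dots,v_m$ on the unit circle, at angles $\theta_j$, and let $f=1-x^2-y^2$ and $F_1=[v_1,v_2]$. Suppose that $f$ has a certificate of order $1+\kappa_m$. On the circle, $\mu_1$ is a trigonometric polynomial of degree at most $\kappa_m$ that vanishes at $v_3,\dots,v_m$. Its values at $v_1$ and $v_2$ are positive Lagrange multipliers, and their ratio is determined by $v_m,v_1,v_2,v_3$.

For odd $m$ this is impossible, since $m-2>2\kappa_m$. For even $m$, it forces $\mu_1=c\prod_{j\ge3}\sin\frac{\theta-\theta_j}2$ on the circle. The resulting ratio $\mu_1(v_1)/\mu_1(v_2)$ is a nonconstant function of $\theta_4$, so a suitable choice of $v_4$ gives a contradiction. ∎

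**Remark 2.** The proof of (ii) shows that every pentagon is inscribed in an ellipse in some chart. Applying this to the dual cone of $K$ shows that every pentagon contains an ellipse touching each edge in its relative interior.

### 4.2 POPs over general polytopes

We obtain counterexamples in dimension three from pentagonal sections. Let $f\ge0$ on a simple polytope, and let $p$ be a zero of $f$ in it. Write $\mu^f(p)$ for the vector of Lagrange multipliers at $p$. It is the unique vector supported on the active facets with $\nabla f(p)=\sum_i\mu_i^f(p)\nabla\ell_i$. Call $p$ *nondegenerate* if the active multipliers are positive and the Hessian of $f$ is positive definite along the smallest face containing $p$.

**Lemma 7.** *Let $F$ be a pentagon, and let $\sum_i\omega_i\ell_i=0$ with all $\omega_i\ne0$. Then there is $f\in\mathbb R_6[x,y]$, nonnegative on $F$, whose zeros in $F$ form a finite set $Z$ of nondegenerate zeros, with the following property. The space*
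$$\Big\{c\in\mathbb R^Z:\sum_pc_p\varphi(p)=0\text{ for all }\varphi\in\mathbb R_5[x,y]\Big\}\tag{6}$$
*is spanned by one vector $c$, and $\sum_pc_p\mu^f(p)=\omega$.*

**Proof.** A change of chart rescales $c_p$ and $\mu^f(p)$ by reciprocal factors and preserves nondegeneracy. By Remark 2, we may thus assume that $F$ is inscribed in an ellipse $\{Q\ge0\}$. Put $\Pi=\ell_1\cdots\ell_5$. When applying (J), we homogenize each polynomial to its stated degree.

*Step 1: a dependence among the vertices.* Let $\mathcal D$ be the two-dimensional space of affine dependences $e=(e_v)$ among the five vertices. The function $\sum_i\mu_i^Q(v)\ell_i$ is the polar of $v$ with respect to $Q$, which is affine in $v$. Hence $e\mapsto\sum_ve_v\mu^Q(v)$ maps $\mathcal D$ to the two-dimensional space of relations among the $\ell_i$. The active multipliers are positive, so a nonzero vector in the kernel would alternate in sign around a 5-cycle. The map is therefore bijective. Choose $e\in\mathcal D$ with
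$$\sum_ve_v\mu^Q(v)=-\omega.\tag{7}$$

No $e_v$ is zero. Otherwise, let $F_i$ be the edge opposite to $v$, and consider the quadrilateral spanned by the other four vertices. It has the same edges as $F$ at the ends of $F_i$. By Theorem 3(i) and Lemma 1, $\mu_i^Q$ agrees with an affine function at these four vertices. Then (7) gives $\omega_i=0$, a contradiction.

*Step 2: an identity.* Parametrize the conic $Q=0$ by real binary quadratic forms. Each arc between consecutive vertices violates exactly one edge inequality. So $\Pi$ restricts to $-w^2$, where $w$ is a real binary quintic with simple zeros at the vertices.

A cubic $b$ through the vertices restricts to $w\lambda$, and every binary linear form $\lambda$ arises in this way. Let $R$ be the affine function that restricts to $\lambda^2$. Then there is a quartic $a$ with
$$Qa=b^2+R\Pi.\tag{8}$$

Let $\partial=\{\cdot,Q\}$, which differentiates along the conic, and put $e_v(b)=-2\,\partial b(v)/\partial^2\Pi(v)$. This depends linearly on $\lambda$, and it vanishes exactly when $\lambda$ vanishes at $v$. If it is nonzero, applying $\partial^2$ to (8) gives
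$$e_v(b)=R(v)/\{b,Q\}(v).\tag{9}$$
For generic $\lambda$, formula (J) for the pair $b,Q$, with $\psi$ equal to $R$ times an affine function, shows that $e(b)\in\mathcal D$. Thus $\lambda\mapsto e(b)$ is an injective linear map into $\mathcal D$, and hence onto $\mathcal D$.

Fix $b$ with $e(b)=e$. Then $R$ is nonnegative on the ellipse and vanishes there at only one boundary point, which is not a vertex. So $R>0$ on $F$.

*Step 3: the sextic.* Slightly enlarge an inscribed ellipse of $F$, to obtain a conic $g=0$ that crosses each edge at two relative interior points. Choose an affine function $h$ that vanishes at two points of this conic in the interior of $F$, and at no vertex. We scale $h$ to be sufficiently small. Define polynomials of degrees $4$, $5$ and $6$ by
$$B=Qg+bh,\qquad B'=bg+ah,\qquad f=gB+hB'.$$
By (8),
$$Qf=B^2+R\Pi h^2,\qquad aB-bB'=R\Pi g,\qquad QB'-bB=R\Pi h.\tag{10}$$

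On each edge line, $Q$ divides $b$, so $B/Q$ is a quadratic close to $g$. Hence $B$ has four simple zeros on that line, namely the two vertices and two points inside the edge. The function $h$ is nonzero at all of them.

By (10), $f\ge0$ on $F$. Its zero set $Z$ consists of these fifteen boundary points and the two points $g=h=0$. Both $B$ and $B'$ vanish on $Z$. The first identity in (10) shows that the twelve zeros other than the vertices are nondegenerate.

At a vertex $F_i\cap F_j$, let the subscripts $1,2$ denote derivatives in the coordinates $\ell_i,\ell_j$. Restricting the same identity to the two edges gives
$$f_1=B_1^2/Q_1>0,\qquad f_2=B_2^2/Q_2>0.$$
So the vertices are nondegenerate too. At a vertex we also obtain
$$\{B,f\}=-\frac{B_1B_2}{Q_1Q_2}\{B,Q\},\qquad\{B,Q\}=h\{b,Q\}\ne0.\tag{11}$$

*Step 4: the relation.* At every boundary zero, $h\{B,B'\}=\{B,f\}\ne0$. At the two interior zeros, $\{B,B'\}=R\Pi\{g,h\}\ne0$.

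The forms $B$ and $B'$ are coprime. Indeed, a common factor would divide $R\Pi$ by (10), and no linear factor of $R\Pi$ divides $B$ when $h$ is small. At a common zero outside $Z$, we have $\Pi\ne0$ and $(g,h)\ne0$. So $R$ lies in the local ideal $(B,B')$ there, by (10). Formula (J) now shows that
$$c_p=R(p)/\{B,B'\}(p)$$
defines a nonzero vector in (6).

As $h$ is scaled to zero, $Z$ tends to twelve distinct points on $g=0$ together with the five vertices. Evaluation of quintics has rank $11$ on the twelve points. The products of $g$ with cubics take arbitrary values at the vertices. So evaluation on $Z$ has rank at least $16$ for small $h$, and $c$ spans (6).

*Step 5: the multipliers.* At a boundary zero, $c_p=Rh/\{B,f\}$. If $p$ lies inside $F_i$, this gives $c_p\mu_i^f(p)=Rh/\{B,\ell_i\}$. At a vertex $v=F_i\cap F_j$, equations (9) and (11) give
$$c_v\mu_i^f(v)+e_v\mu_i^Q(v)=\frac{Rh}{\{B,Q\}}\Big(Q_1-\frac{B_1Q_2}{B_2}\Big)=\frac{Rh}{\{B,\ell_i\}}.$$
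Here we used $\{B,Q\}=(B_1Q_2-B_2Q_1)\{\ell_i,\ell_j\}$ and $\{B,\ell_i\}=-B_2\{\ell_i,\ell_j\}$.

By (J) for the pair $B,\ell_i$ with $\psi=Rh$, these four expressions sum to zero along $F_i$. Together with (7), this yields $\sum_pc_p\mu_i^f(p)=\omega_i$. ∎

**Lemma 8.** *A three-dimensional polytope $F$ with property $E_6$ is a tetrahedron.*

**Proof.** Any four facet functions of $F$ are linearly independent. Otherwise, their planes have a common point in a suitable chart, and Lemma 3 contradicts (C3). In particular, $F$ is simple.

Suppose that $F$ is not a tetrahedron. Then some facet $F_j$ has at least four vertices. Let $\chi$ be an affine function that is positive at three consecutive vertices of $F_j$ and negative at its other vertices. For small $\epsilon>0$, the plane $\ell_j=\epsilon\chi$ strictly separates these three vertices from all other vertices of $F$. They span two edges, so the plane crosses $9-4=5$ edges and cuts $F$ in a pentagon.

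Choose coordinates $(x,y,z)$ in which the plane is $z=0$. Write the functions of the five facets that meet it as $\bar\ell_i(x,y)+\gamma_iz$. They satisfy a linear relation $\omega$ with no zero entry, so $\sum_i\omega_i\bar\ell_i=0$ and $\langle\omega,\gamma\rangle=0$.

Take $f$, $Z$ and $c$ from Lemma 7. Since $\sum_pc_p\langle\gamma,\mu^f(p)\rangle=0$ and $c$ spans (6), there is $\varphi\in\mathbb R_5[x,y]$ with $\varphi(p)=\langle\gamma,\mu^f(p)\rangle$ on $Z$. Put
$$\tilde f=f+z\varphi+Nz^2.$$
At each point $(p,0)$ with $p\in Z$, the polynomial $\tilde f$ vanishes and satisfies the Karush–Kuhn–Tucker conditions with multipliers $\mu^f(p)$. For large $N$, its Hessian is positive definite along the smallest face of $F$ containing $(p,0)$. These points are therefore local minimizers. At all other points of the pentagon, $\tilde f>0$. By compactness, a further increase of $N$ makes $\tilde f\ge0$ on $F$.

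If $\tilde f$ had a certificate of order six, Lemma 1 would interpolate each $\mu_i^f$ on $Z$ by a quintic. This would give $\omega=0$, a contradiction. ∎

We can now prove the second classification.

**Theorem 4.** *For an $n$-dimensional polytope $F$, the following are equivalent.*

*(i) $F$ is a simplex or a quadrilateral.*

*(ii) For every objective $f$, the dual (2) is attained at order $\deg f$.*

*(iii) The same holds for every objective of degree at most $2n$.*

**Proof.** Theorems 2 and 3(i) show that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), so that $E_d$ holds for $d\le2n$. The case $n=1$ is trivial, and Theorem 3(ii) settles $n=2$. Let $n\ge3$. By Theorem 2, $F$ is simple.

Property $E_6$ passes to facets. To see this, let $f\ge0$ on $F_1$ have degree at most six, and extend it to a polynomial of the same degree on $\mathbb R^n$. The inequality $\operatorname{dist}(x,F_1)\le C\ell_1(x)$ holds at the vertices for some $C$, and hence on $F$ by convexity. So $f+N\ell_1\ge0$ on $F$ for large $N$, and this polynomial has a certificate of order six. On $H_1$, each $\ell_i$ is a nonnegative combination of the facet functions of $F_1$. Substituting these combinations gives a certificate for $f$ on $F_1$.

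By induction and Lemma 8, every three-dimensional face of $F$ is a tetrahedron. So every two-dimensional face is a triangle. In a simple polytope, any two edges at a vertex span a two-dimensional face, so the neighbors of every vertex are pairwise adjacent. The graph of $F$ is connected and $n$-regular, so it is complete on $n+1$ vertices. Hence $F$ is a simplex. ∎

**Remark 3.** By Theorem 1, the cone $\{\mathcal U\times_1A^\top\cdots\times_rA^\top:\mathcal U\in\mathcal C_{m,r}\}$ is dense in the cone of symmetric tensors nonnegative on $K$. Theorem 4 says that it is closed for every $r$ exactly when $F$ is a simplex or a quadrilateral. Together with Example 2, it also shows that the exact increase of the order needed on a box is $0$ for $n\le2$ and $1$ for $n\ge3$.

## 5 Conclusions

We have classified the polytopes on which the copositive tensor dual is attained for every polynomial objective. At the degree of the objective, they are the simplices and the quadrilaterals. With tensors of higher order, they are the nonsingular polytopes, and the required increase is bounded independently of the objective.

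Two refinements are not settled here. The increase $m-n-1$ is optimal when $m=n+2$ and $n\ge3$, by Theorem 4, but we do not know the optimal increase for larger $m$ in these dimensions. Also, Theorem 4 treats all degrees together, and further polytopes may have property $E_d$ for an individual $d\ge3$.

## References

1. Baldi, L., Blekherman, G., Kozhasov, K., Plaumann, D., Reznick, B., Sinn, R.: Stubborn polynomials. arXiv:2602.01191 (2026)
2. Blekherman, G.: Nonnegative polynomials and sums of squares. J. Amer. Math. Soc. 25 (2012)
3. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. 120 (2009)
4. Chen, H., Yan, H., Zhou, G.: Completely positive reformulations of polynomial optimization problems with linear inequality constraints. arXiv:2601.00375 (2026)
5. Chung, K.C., Yao, T.H.: On lattices admitting unique Lagrange interpolations. SIAM J. Numer. Anal. 14 (1977)
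6. Cifuentes, D., Dey, S.S., Xu, J.: Sensitivity analysis for mixed binary quadratic programming. arXiv:2312.06714
7. Fernando, J.F.: On the positive extension property and Hilbert's 17th problem for real analytic sets. J. Reine Angew. Math. 618 (2008)
8. Griffiths, P., Harris, J.: Principles of Algebraic Geometry. Wiley (1978)
9. Hartshorne, R.: Algebraic Geometry. Springer (1977)
10. Kuryatnikova, O., Vera, J.C., Zuluaga, L.F.: Reducing non-negativity over general semialgebraic sets to non-negativity over simple sets. arXiv:1909.06689
11. Martin, D.H., Jacobson, D.H.: Copositive matrices and definiteness of quadratic forms subject to homogeneous linear inequality constraints. Linear Algebra Appl. 35 (1981)
12. Martin, D.H., Powell, M.J.D., Jacobson, D.H.: On the decomposition of conditionally positive-semidefinite matrices. Linear Algebra Appl. 39 (1981)
13. Nie, J.: Tight relaxations for polynomial optimization and Lagrange multiplier expressions. Math. Program. 178 (2019)
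14. Peña, J., Vera, J.C., Zuluaga, L.F.: Completely positive reformulations for polynomial optimization. Math. Program. 151 (2015)
15. Warren, J.: Barycentric coordinates for convex polytopes. Adv. Comput. Math. 6 (1996)
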